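\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\tw}{\tilde{\bm{w}}}
\newcommand{\tth}{\tilde{\bm{h}}}
\newcommand{\tH}{\tilde{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}

\title{A Direct Proof of Separation at Termination\\ for Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-order method for the support vector machine (SVM) may find a good classifier long before it converges. Hough and Vavasis proposed a stopping condition for a perturbed SVM dual and analyzed it on data made up of two clusters and some noise. Their main theorem states that the classifier returned at termination separates the clusters if there are at least $79$ training points. Their proof first analyzes the optimal classifier through a smoothed primal problem and then bounds its distance from the returned one. We give a short proof that uses only the returned dual vector and elementary inequalities. It rests on the observation that one misclassified point creates enough slack to absorb all the error that the stopping condition permits. The proof keeps the original constants, applies to both FISTA and coordinate descent, and needs no assumption on the number of training points.
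\end{abstract}

\section{Introduction}
The soft-margin support vector machine of \citet{CV95} is trained by solving a convex problem, but the purpose of training is to classify. It is therefore natural to look for a stopping condition that guarantees correct classification. \citet{HV25} give such a condition for a strongly concave perturbation of the dual of H-SVM, the variant of the SVM in which the intercept is regularized. Their main result, Theorem~9, concerns two clusters of well-classified points contaminated by noise. It states that if $n\ge 79$ and a single dual coordinate passes their test, then the current hyperplane separates the two clusters.

Their proof passes through the optimal solution. It derives the primal of the perturbed problem and its KKT system, rewrites the primal with a smoothed hinge loss, and uses Lagrangian duality to express the optimal dual coordinates in terms of the optimal margins. These tools lead to a lower bound on the optimal margins. Monotonicity of the normal cone then places the returned classifier within $\sqrt{8/n}$ of the optimal one. Finally, a bound on the radius of the data shows that this distance is harmless once $n\ge79$.

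We show that the optimal solution can be left out. The obstacle to arguing directly about the returned classifier is that the analysis needs a bound on its norm, and inexactness adds an error term to that bound. However, there is nothing to prove unless some training point is misclassified. If one is, it contributes a slack of at least $3\gamma/4$ to the bound, where $\gamma$ is the penalty parameter, whereas the errors of all $n$ coordinates add up to less than $\gamma/4$. The error term disappears, and with it the condition on $n$.

\paragraph{Related work.}
The closest work is \citet{HV25}, whose proof is the only earlier one we know. Besides the setting and the constants, we take three ingredients from it: the residual vector in their Theorem~2, the test directions in their Lemmas~6 and~7, and the passage from one point of a cluster to all of them in their Corollary~8. We prove what we need of each, and the test directions are merged into the single inequality~\eqref{eqn:test}. The new ingredient is Lemma~\ref{lem:alternative}.

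Bounding the norm of an exact SVM solution by means of its dual coordinates is standard; see, for example, the analysis of Pegasos \citep{SSS07}. Comparing such a bound with the inner product against a known separator is the pattern of the perceptron proof of \citet{Nov62}. \citet{KT11} treat approximate SVM solutions as exact solutions of a perturbed problem, which is one way to read Lemma~\ref{lem:residual}. \citet{Tal20} derives correct classification in the presence of outliers from first-order conditions, by weighing a dense group of inliers against the outliers, and notes that approximate stationarity suffices. In that work the norm bound is imposed as a constraint, whereas here it has to be proved.

\paragraph{Outline.}
Section~\ref{sec:svm} states the dual problem and the stopping condition, and proves two lemmas that hold for arbitrary data. Section~\ref{sec:data} states the data model and proves the main theorem. Section~\ref{sec:cd} treats coordinate descent.

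\paragraph{Contributions.}
We give a self-contained proof of \citet[Theorem~9]{HV25} that uses no primal problem, duality theorem, optimal solution, or error bound. Our Theorem~\ref{thm:main} is their theorem with the hypothesis $n\ge79$ removed, and Corollary~\ref{cor:cd} removes the same hypothesis from its coordinate descent counterpart.

\section{Support Vector Machines}\label{sec:svm}
Let $\bx_1,\dots,\bx_n\in\R^d$ be training points with labels $s_1,\dots,s_n\in\{-1,1\}$. Put $\tth_i:=s_i(\bx_i,1)$, and let $\tH\in\R^{n\times(d+1)}$ have rows $\tth_i^T$. We write $\be$ for the all-ones vector and $\be_1$ for the first coordinate vector of $\R^d$. Norms are Euclidean for vectors and spectral for matrices.

\subsection{The perturbed dual}
As in \citet{HV25}, fix $\gamma:=64/n$ and $\mu:=n/128$, so that $\mu\gamma=1/2$. The perturbed H-SVM dual is
\[
  \max_{\br\in\Omega}\ g(\br):=\be^T\br-\tfrac12\br^TQ\br,
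  \qquad Q:=\tH\tH^T+\mu I,\qquad \Omega:=[0,\gamma]^n.
\]
A vector $\br\in\Omega$ determines a classifier and its signed margins,
\[
  \tw=(\bw,t):=\sum_{i=1}^n r_i\tth_i,
  \qquad \theta_i:=\tth_i^T\tw=s_i(\bx_i^T\bw+t).
\]
Point $i$ is correctly classified when $\theta_i>0$. The definitions give
\begin{equation}\label{eqn:identities}
  \|\tw\|^2=\sum_{i=1}^n r_i\theta_i,
  \qquad \nabla g(\br)=\be-\btheta-\mu\br.
\end{equation}

\subsection{The stopping condition for FISTA}
Let $L:=\mu+\|\tH\|^2$ and $\kappa:=L/\mu$. Each FISTA iterate is a projected gradient step from some $\by\in\R^n$, and the way $\by$ is chosen will not matter. Set
\begin{equation}\label{eqn:step}
  \br:=\proj_\Omega\bigl(\by+\tfrac1L\nabla g(\by)\bigr),
  \qquad \epsilon:=\kappa\|\by-\br\|.
\end{equation}
The method stops when $\gamma-r_i>\epsilon$ for some $i$. We use only the consequence $\epsilon<\gamma$.

\begin{lemma}\label{lem:residual}
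Let $\br$ and $\epsilon$ be given by \eqref{eqn:step}, and suppose $\epsilon<\gamma$. Then there is a vector $\bq\in\R^n$ with $\|\bq\|<1/2$ such that, for every $i$,
\begin{align}
  \theta_i&\le 1-\mu r_i+q_i\quad\text{if } r_i>0,\label{eqn:upper}\\
  \theta_i&\ge 1-\mu r_i+q_i\quad\text{if } r_i<\gamma.\label{eqn:lower}
\end{align}
\end{lemma}
\begin{proof}
Take $\bq:=(LI-Q)(\by-\br)$. As $0\preceq Q\preceq LI$, we have $\|\bq\|\le L\|\by-\br\|=\mu\epsilon<1/2$. Moreover,
\[
  L\bigl(\by+\tfrac1L\nabla g(\by)-\br\bigr)=\nabla g(\br)+\bq=\be-\btheta-\mu\br+\bq.
\]
The projection clips each coordinate to $[0,\gamma]$. Hence the $i$th entry on the left is nonnegative if $r_i>0$ and nonpositive if $r_i<\gamma$.
\end{proof}

\subsection{Misclassified points and the norm of the classifier}
Define $\varphi(u):=u-\mu u^2/2$. This function is increasing on $[0,\gamma]$, with $\varphi(u)\le u$ and $\varphi(\gamma)=3\gamma/4$. The point of the next lemma is that $\bq$ does not appear in its conclusion.

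\begin{lemma}\label{lem:alternative}
Suppose $\br\in\Omega$ satisfies \eqref{eqn:upper} and \eqref{eqn:lower} with $\|\bq\|<1/2$. If $\theta_k\le0$ for some $k$, then
\begin{equation}\label{eqn:norm}
  \|\tw\|^2\le\sum_{i=1}^n\varphi(r_i).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eqn:upper} and the inequality $r_iq_i\le \mu r_i^2/2+q_i^2/(2\mu)$, every $i$ satisfies
\begin{equation}\label{eqn:termwise}
  r_i\theta_i\le r_i(1-\mu r_i+q_i)\le\varphi(r_i)+\gamma q_i^2.
\end{equation}
For $i=k$ we can do better. If $r_k<\gamma$, then \eqref{eqn:lower} would give $\theta_k>1-\frac12-\frac12=0$. So $r_k=\gamma$, and $r_k\theta_k\le0=\varphi(r_k)-3\gamma/4$. Adding this to \eqref{eqn:termwise} for all $i\ne k$ and using \eqref{eqn:identities}, we get
\[
  \|\tw\|^2-\sum_{i=1}^n\varphi(r_i)\le\gamma\|\bq\|^2-\frac{3\gamma}{4}<0.\qedhere
\]
\end{proof}

\section{Data-dependent termination guarantee}\label{sec:data}
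We now state the model and the constants of \citet[Section~3]{HV25}, and then prove the theorem.

\subsection{Data model}\label{sec:model}
Let $\sigma_1,\sigma_2\in[1/2,1]$, $0<\rho<\min(\sigma_1,\sigma_2)$, and $\nu>0$. Write
\[
  \bar\sigma:=\frac{\sigma_1+\sigma_2}{2},\qquad
  m:=\frac{\sigma_1-\sigma_2}{2},\qquad
  a:=\bar\sigma-\rho>0,\qquad b:=\bar\sigma+\rho.
\]
The \emph{well-classified} points form two clusters, with index sets $\CC$ and $\DD$. The points of $\CC$ have label $1$ and lie in the ball $B(\sigma_1\be_1,\rho)$. Those of $\DD$ have label $-1$ and lie in $B(-\sigma_2\be_1,\rho)$. The fractions $p_c:=|\CC|/n$ and $p_d:=|\DD|/n$ are at least $1/3$. All other points are \emph{noisy}: there are at most $\nu n$ of them, their labels are arbitrary, and they lie in $B(m\be_1,b)$.

The remaining hypothesis of the theorem is expressed through the constants
\begin{gather*}
  \xi:=\sqrt{\frac{1+m^2}{a^2}+128\nu\Bigl(\frac34+\frac ba\Bigr)},\\
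  K_c:=\frac{\xi\sqrt{1+(\sigma_2-\rho)^2}+128\bar\sigma\nu}{128p_c\cdot 2a},\qquad
  K_d:=\frac{\xi\sqrt{1+(\sigma_1-\rho)^2}+128\bar\sigma\nu}{128p_d\cdot 2a},
\end{gather*}
and $K:=\max\{K_c,K_d\}+2\rho\xi$.

\subsection{Separation at termination}

\begin{theorem}\label{thm:main}
Let the data follow the model of Section~\ref{sec:model} with $K<1/2$. Let $\by\in\R^n$, and define $\br$ and $\epsilon$ by \eqref{eqn:step}. If $\gamma-r_i>\epsilon$ for some $i$, then the classifier $(\bw,t)=\tH^T\br$ satisfies
\[
  \bx_k^T\bw+t>0\quad\forall k\in\CC,
  \qquad\qquad
  \bx_k^T\bw+t<0\quad\forall k\in\DD.
\]
\end{theorem}
\begin{proof}
Let $\bq$ be given by Lemma~\ref{lem:residual}. If every signed margin is positive we are done, so by Lemma~\ref{lem:alternative} we may assume \eqref{eqn:norm}.

For $\tau\in\R$, the inner product of $(\be_1,\tau-m)$ with $\tth_i$ is $s_i(x_{i,1}-m)+s_i\tau$. Under the data model this is at least $a+\tau$ on $\CC$, at least $a-\tau$ on $\DD$, and at least $-b-|\tau|$ on the noisy points. The coordinates $r_i$ of the noisy points sum to at most $\gamma\nu n=64\nu$. Multiplying by $r_i$, summing over $i$, and applying Cauchy--Schwarz gives
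\begin{equation}\label{eqn:test}
  (a+\tau)\sum_{i\in\CC}r_i+(a-\tau)\sum_{i\in\DD}r_i
  \le\sqrt{1+(\tau-m)^2}\,\|\tw\|+64\nu(b+|\tau|).
\end{equation}

In \eqref{eqn:norm}, bound $\varphi(r_i)$ by $r_i$ on the clusters and by $3\gamma/4$ on the noisy points. Then \eqref{eqn:test} with $\tau=0$ yields
\[
  \|\tw\|^2\le\sum_{i\in\CC\cup\DD}r_i+48\nu
  \le\frac{\sqrt{1+m^2}}{a}\,\|\tw\|+64\nu\Bigl(\frac34+\frac ba\Bigr)
  \le\frac{\|\tw\|^2+\xi^2}{2},
\]
where the last step uses $uv\le(u^2+v^2)/2$. Hence $\|\tw\|\le\xi$.

Now take $\tau=a$ and $\tau=-a$ in \eqref{eqn:test}. Since $a-m=\sigma_2-\rho$, $a+m=\sigma_1-\rho$, and $a+b=2\bar\sigma$, we obtain
\[
  \frac{\mu}{|\CC|}\sum_{i\in\CC}r_i=\frac{1}{128p_c}\sum_{i\in\CC}r_i\le K_c,
  \qquad
  \frac{\mu}{|\DD|}\sum_{i\in\DD}r_i=\frac{1}{128p_d}\sum_{i\in\DD}r_i\le K_d.
\]
So each cluster contains an index $i$ with $\mu r_i\le\max\{K_c,K_d\}<1/2$. For this index $r_i<\gamma$, and \eqref{eqn:lower} applies. Every $k$ in the same cluster has $\|\tth_k-\tth_i\|\le2\rho$, and therefore
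\begin{equation}\label{eqn:final}
  \theta_k\ge\theta_i-2\rho\xi\ge1-\mu r_i+q_i-2\rho\xi\ge1-K-\|\bq\|.
\end{equation}
The right-hand side is positive because $K<1/2$ and $\|\bq\|<1/2$.
\end{proof}

The same argument recovers the margin bound on which the iteration counts of \citet[Section~3.3]{HV25} rest. The maximizer of $g$ over $\Omega$ satisfies \eqref{eqn:upper} and \eqref{eqn:lower} with $\bq=\bm0$. Summing \eqref{eqn:termwise} then gives \eqref{eqn:norm} whether or not a point is misclassified. Thus, when $K<1/2$, inequality \eqref{eqn:final} shows that the optimal classifier has margin at least $1-K$ on both clusters.

\section{Coordinate descent}\label{sec:cd}
For coordinate descent, \citet[Section~4]{HV25} base the stopping condition on a different quantity. Given $\br\in\Omega$, let $G_i:=\theta_i+\mu r_i-1$ and define $\bp(\br)$ by
\[
  p_i(\br):=\begin{cases}
    \min\{G_i,0\}, & r_i=0,\\
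    G_i, & 0<r_i<\gamma,\\
    \max\{G_i,0\}, & r_i=\gamma.
  \end{cases}
\]

\begin{corollary}\label{cor:cd}
Let the data follow the model of Section~\ref{sec:model} with $K<1/2$, and let $\br\in\Omega$. If $\gamma-r_i>\|\bp(\br)\|/\mu$ for some $i$, then the conclusion of Theorem~\ref{thm:main} holds for $(\bw,t)=\tH^T\br$.
\end{corollary}
\begin{proof}
Take $\bq:=\bp(\br)$, so that $\|\bq\|<\mu\gamma=1/2$. By definition, $G_i\le q_i$ when $r_i>0$ and $G_i\ge q_i$ when $r_i<\gamma$. This is the conclusion of Lemma~\ref{lem:residual}, which is all that the proof of Theorem~\ref{thm:main} uses about $\br\in\Omega$.
\end{proof}

\section{Conclusion}
The stopping condition of \citet{HV25} guarantees separation of the well-classified points for every sample size, and this can be read off from the final dual vector. Either that vector classifies all training points correctly, or it obeys the same norm inequality~\eqref{eqn:norm} as the exact maximizer. In the second case, one linear inequality used at three values of a parameter completes the proof.

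The comparison with the optimal classifier remains useful for other purposes. For instance, it gives a lower bound on the margins at termination that tends to $1-K$ as $n$ grows, which \eqref{eqn:final} does not. We have also not treated the classical SVM with an unregularized intercept, for which \citet[Appendix~C]{HV25} prove a separate result when $n\ge185$. There the intercept is computed by an additional minimization, and it would be interesting to know whether that threshold can be removed as well.

\begin{thebibliography}{9}

\bibitem[Cortes and Vapnik(1995)]{CV95}
C.~Cortes and V.~Vapnik.
Support-vector networks.
\emph{Machine Learning}, 20(3):273--297, 1995.

\bibitem[Hough and Vavasis(2025)]{HV25}
M.~Hough and S.~A. Vavasis.
Data-dependent complexity of first-order methods for support vector machines.
arXiv:2512.03947, 2025. Numbering refers to the revised version bearing this title.

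\bibitem[Karasuyama and Takeuchi(2011)]{KT11}
M.~Karasuyama and I.~Takeuchi.
Suboptimal solution path algorithm for support vector machine.
arXiv:1105.0471, 2011.

\bibitem[Novikoff(1962)]{Nov62}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Proceedings of the Symposium on the Mathematical Theory of Automata}, volume~12, pages 615--622, 1962.

\bibitem[Shalev-Shwartz et~al.(2007)]{SSS07}
S.~Shalev-Shwartz, Y.~Singer, and N.~Srebro.
Pegasos: Primal estimated sub-gradient solver for SVM.
In \emph{Proceedings of the 24th International Conference on Machine Learning}, pages 807--814, 2007.

\bibitem[Talwar(2020)]{Tal20}
K.~Talwar.
On the error resistance of hinge loss minimization.
arXiv:2012.00989, 2020.

\end{thebibliography}

\end{document}
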